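\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Gr}{\mathcal G}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
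\DeclareMathOperator{\re}{Re}

\title{Learning majorities of halfspaces from quantum examples\\
under unknown mixtures of product distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial-time algorithms that learn from quantum examples
$\sum_x\sqrt{D(x)}\ket{x,f(x)}$ without membership queries and without knowing
the distribution $D$. Let $\mu$ be an unknown mixture of $k$ product
distributions on $\cube$.
\begin{enumerate}
\item If $D\le K\mu$ pointwise, then depth-$2$ threshold circuits with arbitrary
bottom weights, and integer top weights of total magnitude $s$, are PAC learnable
in time $\poly(n,s,k,K,1/\eps)$. In particular, $\TC^0_2$ is learnable in
polynomial time from uniform quantum examples.
\item If $D=\mu$, then halfspaces are agnostically learnable to error
$\opt+\eps$, for arbitrary deterministic labels, in time $\poly(n,k,1/\eps)$.
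\item The mixture itself is learnable to $\ell_1$ error $\eps$ from copies of
$\sum_x\sqrt{\mu(x)}\ket x$ in time $\poly(n,k,1/\eps)$.
\end{enumerate}
All three learners are improper, and they extend to mixtures of probabilistic
automata with deterministic transitions. They rest on one boosting procedure,
which uses the agnostic learner for matrix product states of Bakshi et al.\ to
correct an estimate of the amplitudes separately on each of its level sets.
\end{abstract}

\section{Introduction}

\paragraph{Learning threshold circuits.}
Bshouty and Jackson~\cite{BJ} introduced quantum examples and used them to learn
DNF formulas in polynomial time under the uniform distribution. Arunachalam,
Dutt, Gheorghiu and de Oliveira~\cite{ADGO} recently combined agnostic state
learning with boosting to learn thresholds of DNFs in quasi-polynomial time. They
motivate that class by a larger goal: learning circuits made of threshold gates,
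the Boolean model of neural networks. Their circuits have one threshold gate, at
the top. The first class with a hidden layer of such gates is $\TC^0_2$, the
majorities of polynomially many halfspaces. It contains DNFs and intersections of
polynomially many halfspaces. Under the learning-with-rounding assumption it
cannot be learned efficiently from uniform classical examples
(Section~\ref{sec:classical}).
\begin{quote}\centering
\emph{Do quantum examples suffice to learn $\TC^0_2$ in polynomial time?}
\end{quote}

\paragraph{Unknown distributions.}
Some restriction on the distribution is necessary, since under the LWE assumption
no efficient quantum learner handles $\TC^0_2$ on every distribution~\cite{AGS}.
The algorithms of~\cite{BJ,ADGO} sit at the other extreme. They measure in the
Fourier basis, which is tied to the uniform distribution, and the extension
in~\cite{KRS} uses the basis of a single product distribution. A mixture of many
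product distributions supplies no such basis. Nor can one first learn the mixture
by known classical methods, whose running time is exponential in the number of
components~\cite{FOS,CM}.
\begin{quote}\centering
\emph{Can a learner exploit quantum examples from an unknown mixture?}
\end{quote}

\subsection{Main results}
We answer both questions positively. In each result the learner knows only upper
bounds on the numerical parameters, and it outputs a classical circuit. We assume
nothing about the mixing weights, the biases of the components, or the separation
between components.

\paragraph{PAC learning depth-$2$ threshold circuits.}
\begin{result}\label{res:pac}
Let $f=\sign(c_0+\sum_i c_ih_i)$, where the $h_i$ are arbitrary halfspaces and
the $c_i$ are integers with $\sum_{i\ge0}|c_i|\le s$. Suppose $D\le K\mu$ for
some mixture $\mu$ of $k$ product distributions. Then $f$ is learnable to error
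$\eps$ under $D$, from quantum examples, in time $\poly(n,s,k,K,1/\eps)$.
\end{result}
The uniform distribution is the case $k=K=1$. The result also allows a mixture
conditioned on an arbitrary event of probability $1/K$, so $D$ need not have a
short description. It follows from a margin theorem that holds for every
distribution (Theorem~\ref{thm:margin}).

\paragraph{Learning the mixture.}
\begin{result}\label{res:density}
Let $D$ be a mixture of $k$ product distributions. From copies of
$\sum_x\sqrt{D(x)}\ket x$ one can find, in time $\poly(n,k,1/\eps)$, a circuit
computing a nonnegative function $\widehat D$ with
$\sum_x|\widehat D(x)-D(x)|\le\eps$.
\end{result}

\paragraph{Agnostic learning.}
\begin{result}\label{res:agnostic}
Let $D$ be a mixture of $k$ product distributions and let $f:\cube\to\{\pm1\}$
be arbitrary. From quantum examples one can find, in time $\poly(n,k,1/\eps)$, a
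hypothesis whose error under $D$ exceeds that of the best halfspace by at most
$\eps$.
\end{result}
The formal statements are in Section~\ref{sec:learning}. They allow components
such as Markov chains and product distributions on larger alphabets, and they
cover decision trees and read-once branching programs as well as halfspaces.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Task & Classical examples & Quantum examples (this paper)\\ \hline
Intersections of $s$ halfspaces & $n^{O(\log s/\eps^2)}$ \cite{Kane}
 & $\poly(n,s,k,1/\eps)$\\
Majorities of $s$ halfspaces & hard under LWR (Section~\ref{sec:classical})
 & $\poly(n,s,k,1/\eps)$\\
Agnostic halfspaces & $n^{\poly(1/\eps)}$ \cite{KKMS} & $\poly(n,k,1/\eps)$\\
Learning the mixture & $(nk/\eps)^{O(k^2)}$ \cite{CM} & $\poly(n,k,1/\eps)$\\
\hline
\end{tabular}
\caption{The first three classical entries are for the uniform distribution. The
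quantum entries are for an unknown mixture of $k$ product distributions, with
deterministic labels.}
\end{table}

\subsection{Prior works and conceptual challenges}

\subsubsection{In the quantum setting}
Our one black box is the improper agnostic learner for matrix product states (MPS)
of Bakshi et al.~\cite{BBK}, which builds on Cramer et al.~\cite{Cramer}. The
authors of~\cite{ADGO} considered this learner and set it aside, because the phase
state of an $s$-term DNF can have bond dimension $2^s$. For PAC learning, however,
it is enough that the labels be the \emph{sign} of a simple state, with a margin.
Under the uniform distribution, Result~\ref{res:pac} follows by combining this
remark with a known expansion of halfspaces (Lemma~\ref{lem:halfspace}) and
standard boosting.

An unknown distribution adds three difficulties. First, a state $M$ found by
tomography corresponds to the predictor $M(x)/\sqrt{D(x)}$, which the learner
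cannot evaluate. Second, although a mixture is a short sum of products, we know no
polynomial bound on the bond dimension needed to approximate its square root.
Third, the booster of~\cite{ADGO} uses the orthogonality of parity states, which
our weak hypotheses lack.

\subsubsection{In the classical setting}
Jackson~\cite{Jac} learns majorities of parities with membership queries.
Gopalan, Klivans and Meka~\cite{GKM} learn functions of halfspaces with queries,
in time exponential in the number of halfspaces. Karchmer~\cite{Kar} learns
majorities of halfspaces on average over certain distributions of targets. For
arbitrary input distributions, subexponential algorithms for various compositions
of halfspaces appear in~\cite{APS,EH}. Blais, O'Donnell and Wimmer~\cite{BOW}
extend polynomial regression to mixtures of constantly many product distributions.
For learning the mixture, Chen and Moitra~\cite{CM} prove an $n^{\Omega(\sqrt k)}$
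statistical-query lower bound. Learning to evaluate the distribution of a
probabilistic automaton from classical samples is as hard as learning parity with
noise~\cite{KMRRSS}.

\subsection{Technical overview}
Write $a=\sqrt D$ for the vector of amplitudes.

\paragraph{Boosting on level sets.}
We maintain a classical circuit $b\ge0$ that estimates $a$, or the restriction of
$a$ to some set. From one quantum example we can produce, with inverse-polynomial
probability, a state close to the residual restricted to a level set of $b$. If
that state overlaps an MPS, we move $b$ towards the MPS on that level set alone.
The squared distance then drops, so the process soon stops with a residual that is
nearly orthogonal to every MPS of small bond dimension on every level set. Running
a weak learner on residual states is the idea of~\cite{ADGO}. The clipped update
follows~\cite{TTV}, and conditioning on one's own level sets is the idea behind
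multicalibration~\cite{HKRR}.

\paragraph{A perceptron on amplitudes.}
For PAC learning we avoid dividing by $\sqrt D$, since that would not change a
sign. We run the perceptron algorithm in the $2^n$-dimensional space of
amplitudes. Its update is the signed vector of amplitudes of all misclassified
points, and boosting supplies an explicit substitute for that vector. Novikoff's
argument~\cite{Nov} bounds the number of updates.

\paragraph{Linearizing the square root.}
For a mixture, $a^2=\sum_jz_j^2$ with each $z_j$ a nonnegative product vector.
Consider
\[
\Gamma_\beta=\sum_j\frac{z_j^2}{\max\{z_j,\beta\}} .
\]
For a constant $\beta$, this is a combination of product states with small
coefficients. At each point $x$ it is nonincreasing in $\beta$, and it equals
$a(x)$ when $\beta=a(x)$. Substituting our estimate for $\beta$ therefore gives a
vector that is at least $a$ where the estimate is too low, and at most $a$ where
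it is too high. So a poor estimate can be improved, either by scaling it down or
by adding a product state on one level set. Monotonicity plays a similar role in
learning generalized linear models~\cite{KKKS}. Once $b\approx a$, the same
vectors give a weak agnostic learner under $D$, which we boost as
in~\cite{KK,Fel}.

\subsection{Outlook}
We have not optimized the exponents, which are large. We also do not improve the
running times of~\cite{ADGO} for depth-$3$ circuits or for agnostic learning of
DNFs. Gheorghiu~\cite{Ghe} recently improved both using membership queries, and
leaves open whether examples suffice.

\paragraph{Open questions.}
\begin{enumerate}
\item \emph{Large top weights.} Our running time is polynomial in the magnitude of
the top weights. Removing this dependence would give new circuit lower
bounds~\cite{AGGOS}.
\item \emph{Other distributions.} Do the results extend to all hidden Markov
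models, or to mixtures of Gaussians with arbitrary covariances?
\item \emph{Queries.} Can classical examples together with membership queries
achieve Result~\ref{res:agnostic} when the mixture is unknown?
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
A \emph{vector} is a function $\cube\to\mathbb C$. We use
$\ip uv=\sum_x\overline{u(x)}v(x)$ and $\|u\|=\ip uu^{1/2}$. Products, absolute
values and inequalities of vectors are pointwise. Labels lie in $\{\pm1\}$, and
$\sign(0)=1$. We write $\clip(t)$ for the point of $[0,1]$ nearest to $t$.

An MPS of bond dimension $r$ is a vector $x\mapsto A_1(x_1)\cdots A_n(x_n)$, where
the matrices have at most $r$ rows and columns, the first is a row and the last is
a column. Its entries are efficiently computable. A unit MPS can be prepared by a
circuit of size $\poly(n,r)$ computed from its description~\cite{Schon}. Bond
dimensions multiply under pointwise products. For a parameter $r$ fixed by the
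context, put
\[
\|v\|_*=\max\{|\ip gv| : g\text{ is a unit MPS of bond dimension at most }r\}.
\]
A vector $p$ has \emph{extent at most $R$} if it is a finite sum $\sum_ic_ig_i$ of
such unit MPS with $\sum_i|c_i|\le R$. In that case
\begin{equation}\label{eq:dual}
\|p\|\le R\qquad\text{and}\qquad|\ip vp|\le R\|v\|_*\quad\text{for every }v.
\end{equation}

MPS are stored with dyadic entries. All classical functions below then take
rational values of polynomial bit length, and comparisons are exact. Normalization
and gate synthesis cause exponentially small errors, which we suppress.

\subsection{Concept classes and distributions}
A \emph{program of width $W$} has states $[W]$, a start state, and a transition
map $[W]\times\{0,1\}\to[W]$ for each time $t\in[n]$. It reads $x_1,\dots,x_n$ in
order, so an input follows a path through $n$ of its $2nW$ edges. Placing a number
on each edge and multiplying along the path gives an MPS of bond dimension at most
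$W$.

\begin{definition}
Such a vector is a \emph{phase} if all edge numbers have modulus one. It is a
\emph{source} if they are nonnegative and sum to one on the two edges leaving each
state at each time. We write $\Mix(k,W)$ for the set of mixtures of at most $k$
sources of width $W$. A function has \emph{$W$-weight at most $B$} if it is a
finite sum $\sum_ic_ie_i$ of width-$W$ phases with $\sum_i|c_i|\le B$. Different
sources and phases may use different programs.
\end{definition}

Sources of width $1$ are the product distributions. Markov chains have width $2$.
A product distribution over an alphabet of size $2^\ell$, written in binary, has
width at most $2^\ell$. Phases of width $1$ are the functions $e^{i\theta\cdot x}$
up to a unit scalar, and $1$-weight is the phase weight of~\cite{EH}.

A \emph{halfspace} is a function $\sign(w\cdot x-t)$ with real $w$ and $t$. The
class $\TC^0_2(s)$ consists of the functions $\sign(c_0+\sum_ic_ih_i)$ with
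halfspaces $h_i$ and integers $c_i$ satisfying $\sum_{i\ge0}|c_i|\le s$. For
polynomial $s$ this is the class computed by polynomial-size depth-$2$ majority
circuits~\cite{GHR}. The next lemma is known; see for example~\cite{EH}.

\begin{lemma}\label{lem:halfspace}
There is $L(N)=O(N\log 2N)$, with $L(N)\ge1$, such that every function
$\one[w\cdot y>t]$ on $\{0,1\}^N$ has $1$-weight at most $L(N)$. Hence every
halfspace on $\cube$ has $1$-weight at most $2L(n)+1$.
\end{lemma}
\begin{proof}
By~\cite{MTT}, the function equals $\one[P(y)\ge1]$ for an integer affine form
with $|P(y)|\le Q=2^{O(N\log 2N)}$. Expand the indicator of $\{1,\dots,Q\}$ in the
characters of $\mathbb Z_{2Q+1}$. Summing a geometric series shows that the
coefficient at frequency $j$, for $0<|j|\le Q$, has modulus at most $1/(2|j|)$.
The moduli therefore sum to at most $2+\ln Q$. Each character evaluated at $P(y)$
is a phase of width $1$.
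\end{proof}

\subsection{Learning model}
Throughout, $D$ is a distribution on $\cube$, $a=\sqrt D$, and
$f:\cube\to\{\pm1\}$. The learner receives copies of the quantum example
$\sum_xa(x)\ket{x,f(x)}$, with the label stored in one qubit. It has no other
access to $D$ or $f$. We write $\err(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$. Measuring an
example gives a classical example, so bounded expectations under $D$ can be
estimated.

\section{Quantum boosting on level sets}\label{sec:boost}

For $\sigma\in(0,1/2]$, let $J$ be the least integer with
$(1-\sigma)^J\le\sigma2^{-n/2}$, and put
\[
\Gr_\sigma=\{0\}\cup\{(1-\sigma)^i:0\le i\le J\}.
\]
Then $|\Gr_\sigma|=O((n+\log(1/\sigma))/\sigma)$. For $b:\cube\to[0,1]$, let
$b_\sigma(x)$ be the largest element of $\Gr_\sigma$ not exceeding $b(x)$. We have
$0\le b-b_\sigma\le\sigma b+\sigma2^{-n/2}$, so
\begin{equation}\label{eq:round}
\|b-b_\sigma\|\le3\sigma\qquad\text{whenever }\|b\|\le2 .
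\end{equation}

\begin{theorem}[Boosting on level sets]\label{thm:boost}
Let $\rho,\gamma,\delta\in(0,1]$ and $\sigma\in(0,1/2]$, and suppose
$\|fa\|_*\ge\rho$. Given a circuit $\chi:\cube\times\{\pm1\}\to\{0,1\}$, put
\[
v(x)=\chi(x,f(x))\,a(x),\qquad S=\{x:\chi(x,1)=1\text{ or }\chi(x,-1)=1\}.
\]
From quantum examples one can find $b:\cube\to[0,1]$, vanishing outside $S$, such
that with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\|v-b\|\le1$, and so $\|b\|\le2$;
\item[(b)] $\ip{v-b}{b}\ge-\gamma$;
\item[(c)] $\|(v-b)\one[b_\sigma=\beta]\|_*\le\gamma$ for every
$\beta\in\Gr_\sigma$.
\end{enumerate}
The value $b(x)$ is computed from $x$ and $\one_S(x)$ by a circuit of size
$\poly(n,r,1/\rho,1/\gamma,1/\sigma,\log(1/\delta))$. The running time is
polynomial in the same quantities and the size of $\chi$.
\end{theorem}

\subsection{Useful subroutines and lemmas}

\begin{theorem}[{\cite[Theorems 1.5 and B.2]{BBK}}]\label{thm:mps}
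Given $\poly(n,r,1/\xi)$ copies of an arbitrary $n$-qubit state $\psi$, a quantum
algorithm running in time $\poly(n,r,1/\xi)$ outputs the description of a unit MPS
$M$ of bond dimension $\poly(n,r,1/\xi)$. With probability at least $0.99$,
$|\ip M\psi|^2\ge\|\psi\|_*^2-\xi$.
\end{theorem}

Call a vector $u$ \emph{$\Lambda$-accessible} if we know a circuit that acts on
one quantum example and ancillas, measures all but $n$ qubits, and leaves the
unnormalized state $u/\Lambda$ on the all-zero outcome. This forces
$\|u\|\le\Lambda$.

\begin{lemma}[Weak learner]\label{lem:weak}
Let $u$ be real and $\Lambda$-accessible. With
$\poly(n,r,\Lambda/\gamma,\log(1/\delta))$ uses of its circuit and as much further
time, one can output a list of unit MPS with the following property. If
$\|u\|_*\ge\gamma$, then with probability at least $1-\delta$ some listed $M$ and
some $\omega\in\{\pm1,\pm i\}$ satisfy
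\[
|\ip Mu|\ge\gamma/\sqrt2\qquad\text{and}\qquad\ip u{\re(\omega M)}\ge\gamma/2 .
\]
\end{lemma}
\begin{proof}
If $\|u\|_*\ge\gamma$, each use yields a copy of $u/\|u\|$ with probability at
least $\gamma^2/\Lambda^2$. We cap the number of attempts accordingly, and return
the empty list if too few succeed. Apply Theorem~\ref{thm:mps} with
$\xi=\gamma^2/(2\Lambda^2)$, repeating $O(\log(2/\delta))$ times. A successful run
gives $|\ip Mu|^2\ge\gamma^2-\xi\|u\|^2\ge\gamma^2/2$. Finally, the real or
imaginary part of a complex number has magnitude at least $1/\sqrt2$ times its
modulus.
\end{proof}

\begin{lemma}[Access]\label{lem:access}
Let $\varphi:\cube\times\{\pm1\}\to[-1,1]$ be a circuit and put
$v(x)=\varphi(x,f(x))a(x)$. Let $M_0,\dots,M_m$ be known unit MPS, with $m\ge1$,
and let $b$ be a circuit with $0\le b\le\sum_{t=1}^m|M_t|$. The following hold
with circuits of size polynomial in these descriptions.
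\begin{enumerate}
\item[(i)] The vector $v$ is $\sqrt2$-accessible. Multiplying a
$\Lambda$-accessible vector by a known indicator function leaves it
$\Lambda$-accessible.
\item[(ii)] There is a unitary $U_b$ with $(\bra0\otimes I)U_b\ket{0,0}=b/m$.
\item[(iii)] If $v\ge0$, then $\|b\|^2$ and $\ip bv$ can be estimated to within
$\xi$, with failure probability $\delta$, using $\poly(m/\xi,\log(1/\delta))$
repetitions.
\item[(iv)] For known $c\ge0$, the vector $v-c\ip{|M_0|}a\,b$ is
$\sqrt2(1+cm)$-accessible.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Controlled on $\ket{x,y}$, rotate an ancilla so that its amplitude on $\ket0$
is $\varphi(x,y)$. Then apply a Hadamard gate to the label. The all-zero outcome
leaves $v/\sqrt2$. An indicator function needs one more flag qubit.

(ii) Prepare $m^{-1/2}\sum_{t=1}^m\ket t\ket{M_t}=\sum_xw_x\otimes\ket x$, where
$w_x=m^{-1/2}\sum_tM_t(x)\ket t$. By Cauchy--Schwarz,
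$\|w_x\|\ge m^{-1}\sum_t|M_t(x)|\ge b(x)/m$. So some unitary on the
$(m+1)$-dimensional first register sends $w_x$ to a vector whose $\ket0$
coordinate is $b(x)/m$. Compute such a unitary from $x$, apply it, and erase the
work space.

(iii) The first register of $U_b\ket{0,0}$ is zero with probability
$\|b\|^2/m^2$. Running (i) and then $U_b^\dagger$ gives zero on all qubits with
probability $\ip bv^2/(2m^2)$. Since $\ip bv\ge0$, we may take a square root.

(iv) Let $U$ be the unitary that (ii) gives for the vector $|M_0|$ and the list
consisting of $M_0$ alone. Produce $a/\sqrt2$ by (i), apply $U^\dagger$, and count
all these qubits among the measured ones. Run $U_b$ on fresh qubits. This shows
that $v'=\ip{|M_0|}a\,b$ is $\sqrt2m$-accessible.

Now combine the circuits for $v$ and $v'$ as in~\cite{CW}, after padding them to
have the same measured and output registers. Prepare a control qubit proportional
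to $\ket0+\sqrt{cm}\ket1$. According to its value, apply one of the two circuits
to the \emph{same} example. Apply $Z$ to the control and undo its preparation. The
all-zero outcome leaves
\[
\frac1{1+cm}\cdot\frac v{\sqrt2}-\frac{cm}{1+cm}\cdot\frac{v'}{\sqrt2m}
=\frac{v-cv'}{\sqrt2(1+cm)} .\qedhere
\]
\end{proof}

\subsection{Algorithm}
Put $\eta=\gamma/4$ and $E(b)=\|b\|^2-2\ip vb=\|v-b\|^2-\|v\|^2$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Boosting on level sets}
\begin{enumerate}
\item Run Lemma~\ref{lem:weak} on $fa$ with threshold $\rho$. Estimate
$\ip{|M|}a$ to within $\rho/10$ for each output $M$, and let $M_0$ have the largest
estimate. By a finer estimate, choose $c$ so that $\lambda=c\ip{|M_0|}a$ satisfies
$|\lambda-1|\le\gamma/16$. Set $b=0$.
\item For each $\beta\in\Gr_\sigma$, run Lemma~\ref{lem:weak} on
$(v-\lambda b)\one[b_\sigma=\beta]$ with threshold $7\gamma/8$. For each output $M$
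and each $\omega\in\{\pm1,\pm i\}$, form the direction
\[h=\one_S\,\one[b_\sigma=\beta]\,\re(\omega M).\]
Also include the direction $h=-b/2$.
\item For each direction put $b'=\clip(b+\eta h)$, and estimate $E(b)-E(b')$ to
within $\eta^2/4$. If some estimate is at least $3\eta^2/4$, replace $b$ by that
$b'$ and return to Step~2. Otherwise output $b$.
\end{enumerate}
\end{minipage}}\end{center}

\subsection{Correctness and complexity}
\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Assume that every estimate and every call to Lemma~\ref{lem:weak} succeeds. We
show that there are then only polynomially many, so a time cap and a union bound
give failure probability $\delta$. We use the same convention in later proofs.

\emph{The reference vector.} In Step~1 some output satisfies
$\ip{|M|}a\ge|\ip M{fa}|\ge\rho/\sqrt2$. Hence
$\ip{|M_0|}a\ge\rho/\sqrt2-\rho/5\ge\rho/2$. Lemma~\ref{lem:access}(iii) therefore
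finds a suitable $c=O(1/\rho)$.

\emph{The number of rounds.} Initially $\|v-b\|^2=\|v\|^2\le1$. Every accepted
update lowers this quantity by at least $\eta^2/2$. So there are at most
$T=2/\eta^2$ updates, and (a) holds throughout. Every $b$ vanishes outside $S$.

\emph{The cost of a round.} An update either decreases $b$ pointwise, or increases
it by at most $|M|$ for one unit MPS $M$. Thus every $b$ and every candidate $b'$
is bounded by a sum of absolute values of at most $T+1$ known unit MPS. By
Lemma~\ref{lem:access}, the vectors in Step~2 are $O(T/\rho)$-accessible and the
estimates in Step~3 are efficient. In particular, all MPS found have bond
dimension bounded by one fixed polynomial. Each update appends polynomially many
gates to the circuit for $b$, and these gates depend on $\chi$ only through the
bit $\one_S(x)$.

\emph{The stopping rule.} Every direction has $\|h\|\le1$. Clipping does not
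increase the distance to $v$, since $v$ takes values in $[0,1]$. So if
$\ip{v-b}h\ge\eta$, then
\[
\|v-b'\|^2\le\|v-b\|^2-2\eta\ip{v-b}h+\eta^2\le\|v-b\|^2-\eta^2,
\]
and the algorithm does not stop. It remains to exhibit such a direction whenever
(b) or (c) fails.

If (b) fails, then $h=-b/2$ has $\ip{v-b}h>\gamma/2$. Suppose (c) fails at
$\beta$. Since $\|(\lambda-1)b\|\le\gamma/8$, the vector used in Step~2 has
$\|\cdot\|_*$ at least $7\gamma/8$. It vanishes outside
$S\cap\{b_\sigma=\beta\}$, so Lemma~\ref{lem:weak} gives a direction with
$\ip{v-\lambda b}h\ge7\gamma/16$. Then
$\ip{v-b}h\ge7\gamma/16-\gamma/8\ge\eta$.
\end{proof}

\section{Learning algorithms}\label{sec:learning}

\subsection{PAC learning depth-2 threshold circuits}

\begin{theorem}[Margin theorem]\label{thm:margin}
Let $D$ be any distribution. Suppose there is a real vector $p$ of extent at most
$R$, at bond dimension $r$, such that
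\[
f(x)p(x)\ge\sqrt{D(x)}\qquad\text{on the support of }D .
\]
Then, from quantum examples, one can find a circuit of error at most $\eps$ with
probability at least $1-\delta$, in time $\poly(n,r,R,1/\eps,\log(1/\delta))$.
\end{theorem}
\begin{proof}
By~\eqref{eq:dual}, $1\le\ip{fa}p\le R\|fa\|_*$. So Theorem~\ref{thm:boost}
applies with $\rho=1/R$. Take $\sigma=1/2$ and $\gamma=\eps/(8R|\Gr_\sigma|)$.

Start with $H=0$. In each round estimate $\err(\sign H)$ to within $\eps/4$, and
output $\sign H$ if the estimate is at most $3\eps/4$. Otherwise the error is at
least $\eps/2$. In that case, for each $y\in\{\pm1\}$ apply
Theorem~\ref{thm:boost} to
\[
\chi_y(x,y')=\one[y'=y\text{ and }\sign H(x)=-y].
\]
Call the corresponding vectors $v_y$ and outputs $b_y$. Put $u=b_1-b_{-1}$ and
replace $H$ by $H+u$.

The function $b_1$ is supported where $H<0$, and $b_{-1}$ where $H\ge0$. Both are
nonnegative. Hence $\ip uH\le0$, and $\|u\|^2\le8$ by (a). After $T$ updates,
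therefore, $\|H\|^2\le8T$.

The vector $v_1-v_{-1}$ equals $fa$ on the misclassified points and is zero
elsewhere. The margin assumption gives
\[
\ip{v_1-v_{-1}}p\ge\sum_{x:\,\sign H(x)\ne f(x)}a(x)^2\ge\eps/2 .
\]
Summing (c) over the levels gives $\|v_y-b_y\|_*\le|\Gr_\sigma|\gamma$.
By~\eqref{eq:dual},
$\ip up\ge\eps/2-2R|\Gr_\sigma|\gamma=\eps/4$. After $T$ updates we thus have
\[
T\eps/4\le\ip Hp\le\|H\|\,\|p\|\le\sqrt{8T}\,R,
\]
so $T\le128R^2/\eps^2$. Each round reuses the one circuit for $H$ and appends a
fixed polynomial number of gates. The total time is therefore polynomial.
\end{proof}

\begin{corollary}\label{cor:pac}
Suppose $D\le K\mu$ for some $\mu\in\Mix(k,W)$. Suppose also that $fF\ge1$ on the
support of $D$, for a real function $F$ of $W$-weight at most $B$. Then $f$ is
learnable to error $\eps$ from quantum examples, with probability at least
$1-\delta$, in time $\poly(n,k,K,W,B,1/\eps,\log(1/\delta))$. For
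$f\in\TC^0_2(s)$ one may take $B=O(sn\log2n)$.
\end{corollary}
\begin{proof}
Write $\mu=\sum_j\pi_j\mu_j$ and put $p=F\sqrt K\sum_j\sqrt{\pi_j\mu_j}$. On the
support of $D$,
\[
fp\ge\sqrt K\sum_j\sqrt{\pi_j\mu_j}\ge\sqrt{K\mu}\ge a .
\]
The product of $\sqrt{\mu_j}$ and a width-$W$ phase is a unit MPS of bond
dimension at most $W^2$. Since $\sum_j\sqrt{\pi_j}\le\sqrt k$, the vector $p$ has
extent at most $B\sqrt{Kk}$ at $r=W^2$. Apply Theorem~\ref{thm:margin}.

For $f=\sign(c_0+\sum_ic_ih_i)$, take $F=2(c_0+\sum_ic_ih_i)+1$. Integrality gives
$fF\ge1$, and Lemma~\ref{lem:halfspace} bounds the weight.
\end{proof}

This proves Result~\ref{res:pac}. Intersections of $s$ halfspaces and $s$-term
DNFs both lie in $\TC^0_2(2s)$.

\subsection{Learning the mixture}\label{sec:density}

\begin{theorem}\label{thm:density}
Let $D\in\Mix(k,W)$ and $\zeta\in(0,1)$. From copies of $\sum_x\sqrt{D(x)}\ket x$
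one can find a circuit $b:\cube\to[0,1]$ with $\|\sqrt D-b\|\le\zeta$, with
probability at least $1-\delta$, in time $\poly(n,k,W,1/\zeta,\log(1/\delta))$.
\end{theorem}

Result~\ref{res:density} follows with $\widehat D=b^2$, because
$\sum_x|b(x)^2-a(x)^2|\le\|a-b\|\,\|a+b\|\le3\zeta$.

For the rest of Section~\ref{sec:learning}, let
$D=\sum_j\pi_j\mu_j\in\Mix(k,W)$. Put $r=W^2$, $L=L(2nW)$ and
$z_j=\sqrt{\pi_j\mu_j}$, so that $a^2=\sum_jz_j^2$. For $\beta\ge0$ define
\[
\Gamma_\beta(x)=\sum_j\frac{z_j(x)^2}{\max\{z_j(x),\beta\}},
\]
with $0/0=0$. For a function $b\ge0$, write $\Gamma_b(x)=\Gamma_{b(x)}(x)$. These
vectors appear only in the analysis.

\begin{lemma}[Linearization]\label{lem:gamma}
For all nonnegative functions $b$ and $b'$:
\begin{enumerate}
\item[(i)] $\Gamma_a=a$ and $(a-b)(\Gamma_b-a)\ge0$ pointwise;
\item[(ii)] $|\Gamma_b-\Gamma_{b'}|\le k|b-b'|$ pointwise;
\item[(iii)] for every constant $\beta\ge0$ and every width-$W$ phase $e$, the
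vector $e\Gamma_\beta$ has extent at most $L\sqrt k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$. Since $z_j(x)\le a(x)$ for all $j$, we have $\Gamma_{a(x)}(x)=a(x)$. As a
function of $\beta$, the $j$th summand is continuous. It is constant up to
$z_j(x)$, and afterwards has derivative $-z_j(x)^2/\beta^2\in[-1,0]$. So
$\Gamma_\beta(x)$ is nonincreasing and $k$-Lipschitz in $\beta$. This gives (i)
and (ii).

For (iii), write
\[
\frac{z_j^2}{\max\{z_j,\beta\}}=\int_0^1z_j\,\one[z_j>t\beta]\,dt .
\]
Only finitely many indicator functions occur, so this is a finite convex
combination. Let $y(x)\in\{0,1\}^{2nW}$ record which edges $x$ uses in the program
for $\mu_j$. On the support of $z_j$, the function $\log z_j$ is affine in $y(x)$.
There the condition $z_j>t\beta$ is a linear threshold condition on $y(x)$, which
is identically true if $t\beta=0$. By Lemma~\ref{lem:halfspace},
\[
z_j\,\one[z_j>t\beta]=\sqrt{\pi_j}\sum_\ell c_\ell\,\sqrt{\mu_j}\,
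e^{i\theta_\ell\cdot y},\qquad\sum_\ell|c_\ell|\le L,
\]
where both sides vanish off the support. Each vector
$\sqrt{\mu_j}\,e^{i\theta_\ell\cdot y}$ is a unit vector given by edge numbers on
the same program. Multiplying it by $e$ gives a unit MPS of bond dimension at most
$W^2$. Now sum over $j$, using $\sum_j\sqrt{\pi_j}\le\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Regard the copies as quantum examples with $f\equiv1$. For a component with
$\pi_j\ge1/k$ we have $\|a\|_*\ge\ip{\sqrt{\mu_j}}a\ge k^{-1/2}$. Apply
Theorem~\ref{thm:boost} with $\chi\equiv1$ and
\[
\rho=k^{-1/2},\qquad\sigma=\frac{\zeta^2}{9k},\qquad
\gamma=\frac{\zeta^2}{3|\Gr_\sigma|L\sqrt k}.
\]
By Lemma~\ref{lem:gamma}(i), the output satisfies
\[
\|a-b\|^2\le\ip{a-b}{\Gamma_b-b}
=\ip{a-b}{\Gamma_{b_\sigma}}+\ip{a-b}{\Gamma_b-\Gamma_{b_\sigma}}-\ip{a-b}b .
\]
We bound the three terms in turn. By (c), \eqref{eq:dual} and
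Lemma~\ref{lem:gamma}(iii) with $e\equiv1$, the first is
\[
\sum_{\beta\in\Gr_\sigma}\ip{(a-b)\one[b_\sigma=\beta]}{\Gamma_\beta}
\le|\Gr_\sigma|\,L\sqrt k\,\gamma=\zeta^2/3 .
\]
By (a), \eqref{eq:round} and Lemma~\ref{lem:gamma}(ii), the second is at most
$3k\sigma=\zeta^2/3$. By (b), the third is at most $\gamma\le\zeta^2/3$.
\end{proof}

\subsection{Agnostic learning}

\begin{theorem}\label{thm:agnostic}
Let $D\in\Mix(k,W)$ and let $f:\cube\to\{\pm1\}$ be arbitrary. From quantum
examples one can find a circuit $h^\star:\cube\to\{\pm1\}$ in time
$\poly(n,k,W,B,1/\eps,\log(1/\delta))$ such that, with probability at least
$1-\delta$, every real function $F$ of $W$-weight at most $B$ satisfies
\[
\err(h^\star)\le\tfrac12\E_D\big[\max\{0,1-fF\}\big]+\eps .
\]
If $F$ takes values in $\{\pm1\}$, the right side equals $\err(F)+\eps$.
\end{theorem}

We first construct a weak learner whose output is a bounded predictor.

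\begin{lemma}\label{lem:weakD}
Let $\tau\in(0,1)$, and let $\phi(x)=\varphi(x,f(x))$ for a circuit $\varphi$ with
values in $[-1,1]$. There is a known $\kappa\le\tau$ with
$1/\kappa\le\poly(n,k,W,1/\tau)$, and an algorithm that outputs a list of circuits
$h:\cube\to[-1,1]$ with the following property. If $|\E_D[\phi e]|\ge\tau$ for
some width-$W$ phase $e$, then with probability at least $1-\delta$ some listed
$h$ has $\E_D[\phi h]\ge\kappa$.

The list has total size $\poly(n,k,W,1/\tau,\log(1/\delta))$. The running time is
polynomial in the same quantities and the size of $\varphi$.
\end{lemma}
\begin{proof}
Choose, in this order,
\[
\sigma=\frac\tau{12k},\quad\gamma=\frac\tau{2|\Gr_\sigma|L\sqrt k},\quad
A=\frac8\gamma,\quad\zeta=\frac{\gamma^2}{128},\quad\kappa=\frac{\gamma^2}{32}.
\]
Lemma~\ref{lem:access}(i) supplies unlabelled copies of $a$. Use
Theorem~\ref{thm:density}, with its own internal parameters, to find $b$ with
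$\|a-b\|\le\zeta$. For each $\beta\in\Gr_\sigma$, run Lemma~\ref{lem:weak} with
threshold $\gamma$ on the $\sqrt2$-accessible vector
$\phi a\one[b_\sigma=\beta]$.

For each output $M$ and each $\omega\in\{\pm1,\pm i\}$, put
$u=\one[b_\sigma=\beta]\re(\omega M)$. Let $u'(x)$ be the point of
$[-Ab(x),Ab(x)]$ nearest to $u(x)$. Add $h=u'/(Ab)$ to the list, with $h=0$ where
$b=0$.

Suppose $|\E_D[\phi e]|=|\ip{\phi a}{ea}|\ge\tau$. By Lemma~\ref{lem:gamma}(i,ii)
and~\eqref{eq:round},
\[
\|\Gamma_{b_\sigma}-a\|\le k(\zeta+3\sigma)\le\tau/2 .
\]
Hence $|\ip{\phi a}{e\Gamma_{b_\sigma}}|\ge\tau/2$. Split this inner product into
levels and use Lemma~\ref{lem:gamma}(iii). Some $\beta$ then has
$\|\phi a\one[b_\sigma=\beta]\|_*\ge\gamma$. So one of the vectors $u$ satisfies
$\|u\|\le1$ and $\ip{\phi a}u\ge\gamma/2$.

Truncation changes $u$ only where $|u|>Ab$, and there by at most $|u|$. Therefore
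\[
|\ip{\phi a}{u-u'}|\le\sum_{x:\,|u(x)|>Ab(x)}b(x)|u(x)|+\|a-b\|\,\|u\|
\le\frac1A+\zeta .
\]
Since $Aah=u'+Ah(a-b)$, we obtain
\[
A\E_D[\phi h]=\ip{\phi a}{Aah}\ge\frac\gamma2-\frac1A-\zeta-A\zeta\ge\frac\gamma4 .
\]
Dividing by $A$ gives $\E_D[\phi h]\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
We follow the potential argument of Kalai and Kanade~\cite{KK}. Let
$\tau=\eps/(B+1)$ and take $\kappa$ from Lemma~\ref{lem:weakD}. Put
$w(t)=\clip(1-t)$ and $\Psi(t)=\int_t^\infty w$. Then $\Psi\ge0$, $\Psi(0)=1/2$,
and
\[
\Psi(t+t')\le\Psi(t)-t'w(t)+(t')^2/2 .
\]

Start with $H=0$. In each round put $\phi=f\,w(fH)$. The candidates are $-\sign H$
and the list given by Lemma~\ref{lem:weakD}. Estimate $\E_D[\phi h]$ to within
$\kappa/4$ for each candidate $h$. If some estimate is at least $3\kappa/4$,
replace $H$ by $H+(\kappa/2)h$. Otherwise output $h^\star=\sign H$.

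An update lowers $\E_D[\Psi(fH)]$ by at least $\kappa^2/4-\kappa^2/8$. So there
are at most $4/\kappa^2$ updates, and each appends a fixed polynomial number of
gates.

At termination every candidate has $\E_D[\phi h]<\kappa$. By
Lemma~\ref{lem:weakD}, every width-$W$ phase has $|\E_D[\phi e]|<\tau$. Also
$-\E_D[\phi h^\star]<\tau$. Thus every admissible $F$ satisfies
\[
\E_D[\phi\,(F-h^\star)]\le(B+1)\tau=\eps .
\]
Write $\Delta=\max\{0,1-fF\}$. Where $h^\star\ne f$ we have $w(fH)=1$, so
$\phi\,(F-h^\star)=fF+1\ge2-\Delta$. Where $h^\star=f$ we have
$\phi\,(F-h^\star)=w(fH)(fF-1)\ge-\Delta$. Taking expectations gives
$2\err(h^\star)-\E_D[\Delta]\le\eps$, which implies the claim.
\end{proof}

\begin{corollary}\label{cor:agnostic}
Under an unknown $D\in\Mix(k,W)$ and arbitrary deterministic labels, the following
classes are agnostically learnable to error $\opt+\eps$ from quantum examples,
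with constant success probability:
\begin{enumerate}
\item halfspaces, and width-$W$ read-once branching programs in the order
$x_1,\dots,x_n$, in time $\poly(n,k,W,1/\eps)$;
\item decision trees with $s$ leaves, in time $\poly(n,s,k,W,1/\eps)$;
\item arbitrary Boolean functions of $t$ halfspaces, in time
$\poly((2n)^t,k,W,1/\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
It suffices to bound the weights. Halfspaces are covered by
Lemma~\ref{lem:halfspace}. A branching program is a single phase, with its output
signs placed on the last edges. The indicator of a subcube has $1$-weight at most
one, so a tree has $1$-weight at most $s$. A function of $t$ halfspaces is a
multilinear polynomial in them with coefficients of modulus at most one. Products
of width-$1$ phases have width $1$, so its $1$-weight is at most $(2L(n)+2)^t$.
\end{proof}

This proves Result~\ref{res:agnostic}.

\section{Relating quantum and classical examples}\label{sec:classical}

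Under a cryptographic assumption, Result~\ref{res:pac} fails for classical
examples, even if the learner has a quantum computer. The observation is not new;
Chen, Gollakota, Klivans and Meka~\cite{CGKM} use the same function to prove
hardness of learning ReLU networks.

Let $q=2^\ell$ be polynomial in $d$. The learning-with-rounding (LWR)
assumption~\cite{BPR}, in the form we need, concerns pairs
$(\alpha,\mathrm{msb}(\alpha\cdot\nu\bmod q))$. Here $\nu\in\mathbb Z_q^d$ is a
uniform secret and each $\alpha\in\mathbb Z_q^d$ is uniform. The assumption says
that, for some such $q$, no polynomial-time quantum algorithm distinguishes
polynomially many of these pairs from pairs with independent uniform labels.

\begin{proposition}
Under this assumption, no polynomial-time quantum algorithm learns
$\TC^0_2(\poly(n))$ to error $1/10$ from uniform classical examples.
\end{proposition}
\begin{proof}
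Let $x\in\{0,1\}^{d\ell}$ list the bits of $\alpha$, so that $x$ is uniform. The
label is $G(P(x))$ for a function $G$ with values in $\{\pm1\}$, where
$P(x)=\sum_{i,j}(2^j\nu_i\bmod q)\,x_{ij}$ lies in $\{0,\dots,d\ell q\}$. Now
\[
G(P(x))=G(0)+\sum_{t=1}^{d\ell q}\frac{G(t)-G(t-1)}2\,\big(1+\sign(P(x)-t)\big),
\]
so this function lies in $\TC^0_2(2d\ell q+1)$. A successful learner predicts
fresh LWR labels with accuracy $9/10$, whereas independent labels are predicted
with accuracy $1/2$. Testing its hypothesis on fresh pairs distinguishes the two
cases.
\end{proof}

\end{document}
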